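\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Gs}{G^{\mathrm{sym}}}
\newcommand{\GL}{G_{\mathcal{L}}}

\begin{document}
\title{Deriving Linearity from Monotonicity: An Exact Criterion for Transferable Utility Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley value, the Equal Division rule and several compromises between them can be characterized by efficiency, symmetry and a monotonicity axiom, without assuming linearity. We determine when this happens. On the class of all TU games with a fixed player set, consider any axiom saying that a player's payoff does not fall if none of finitely many linear statistics of the game falls. Assume that the axiom ignores the players' names, that it is compatible with efficiency, and that some game makes all its statistics positive. Discard the statistics that efficiency renders idle. We prove that efficiency, symmetry and the axiom imply linearity if and only if every linear statistic that each player can compute from her remaining ones is symmetric. When this condition fails, we find the largest subspace of games on which linearity is still forced. For continuous and positively homogeneous values the positivity assumption can be dropped, so that the criterion also covers strategic equivalence for every anonymous linear notion of a null player. We recover the theorems of Young and of Casajus and Huettner and, for three or more players, characterize the whole class of $\alpha$-SED values without linearity.
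\end{abstract}

\section{Introduction}\label{sec:1}

A value for cooperative games with transferable utility (TU games) divides the worth of the grand coalition among the players. Most values that balance marginalism against egalitarianism are efficient, symmetric and linear. The first two properties have a clear normative meaning. Linearity is harder to defend, and much work has gone into deriving it from more appealing principles.

The model for this work is the theorem of Young~\cite{young}: the Shapley value is the only efficient and symmetric value under which a player does not lose when her marginal contributions rise. Van den Brink~\cite{brink2007} obtains the Equal Division rule by using the worths of the player's coalitions instead. Casajus and Huettner~\cite{casajus14} add the proviso, taken from \cite{brink2013}, that the worth of the grand coalition does not fall. They obtain the egalitarian Shapley values of \cite{joosten}, except for two players, where non-linear values appear. Yokote and Funaki~\cite{yokote17}, whose paper is the closest to ours, study further axioms that yield convex combinations of the Shapley, Equal Division, CIS and ENSC values. Choudhury, Borkotokey, Kumar and Sarangi~\cite{cbks} use worths in small coalitions and marginal contributions in large ones, and arrive at their $k$-SED values. They recall a conjecture of \cite{yokote17} that many more linear values can be characterized in this way.

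Each of these results concerns particular axioms. In this paper we ask which monotonicity axioms imply linearity. All the axioms above give each player a finite list of linear statistics, and require that her payoff does not fall when none of her statistics falls. We allow arbitrary lists that do not depend on the players' names and are compatible with efficiency. Efficiency may prevent some statistics from having any effect on payoffs, and we discard these. We call a statistic \emph{public} if each player can compute it from what remains of her list. Our main result, Theorem~\ref{thm:2}, states that, provided some game makes all the listed statistics positive,
\begin{quote}
\emph{efficiency, symmetry and monotonicity imply linearity if and only if every public statistic is invariant under all permutations of the players.}
\end{quote}
No continuity is assumed, and every $n\ge2$ is covered. The condition can be checked by linear programming and a rank computation. Theorem~\ref{thm:1} gives the exact subspace on which linearity is forced when the condition fails. For continuous and positively homogeneous values the positivity proviso is not needed. This extends the criterion to axioms in the style of Chun~\cite{chun}, for any anonymous linear notion of an unproductive player (Theorem~\ref{thm:3}).

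The criterion settles whole families of axioms at once. For example, under the same positivity proviso, Young's axiom can be weakened by any finite set of conditions on symmetric statistics. Linearity survives unless these statistics, with the Harsanyi dividend of the grand coalition, determine the total dividend of the coalitions of size $n-1$. The two-player exception of \cite{casajus14} is an instance of this. For $n\ge3$ we also characterize, without linearity, the mixtures of $k$-SED values introduced in \cite{cbks}, and the convex hull of any finite set of efficient, symmetric and linear values.

Several ingredients are borrowed. Making two players symmetric by a change that one of them cannot detect is a device of Young~\cite{young} and, in the form closest to ours, of Pint\'er~\cite{pinter}. The removal of idle statistics is a form of facial reduction~\cite{borwein}. Lemma~\ref{lem:public} reflects the known structure of the space of games under permutations~\cite{kleinberg}. Efficiency becomes a linear relation among ridge functions, for which the Fourier transform is a standard tool~\cite{pinkus}.

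Section~\ref{sec:2} fixes notation and Section~\ref{sec:3} introduces the class of axioms. Section~\ref{sec:4} proves the main results. Section~\ref{sec:5} relates them to earlier characterizations, Section~\ref{sec:6} treats the $\alpha$-SED values, and Section~\ref{sec:7} concludes.

\section{Preliminaries}\label{sec:2}

Fix $N=\{1,\dots,n\}$ with $n\ge2$. A TU game is a function $v:2^N\to\R$ with $v(\emptyset)=0$. The space $G(N)$ of all games carries the inner product $\langle v,w\rangle=\sum_S v(S)w(S)$ and the corresponding norm. We write $s$ for $|S|$ and $S\cup i$ for $S\cup\{i\}$. For $S\neq\emptyset$, the game $e_S$ equals $1$ at $S$, the game $u_S$ equals $1$ at the supersets of $S$, and both vanish elsewhere. We put $e_\emptyset=0$. The dividends $\Delta_S(v)$ are defined by $v=\sum_{S\ne\emptyset}\Delta_S(v)u_S$. The marginal contribution of $i$ to $S\subseteq N\setminus i$ is $m_i^v(S)=v(S\cup i)-v(S)$.

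A permutation $\pi$ of $N$ acts orthogonally on $G(N)$ by $(\pi v)(\pi S)=v(S)$. Let $\tau_{ij}$ be the transposition of $i$ and $j$, with $\tau_{ii}$ the identity. Players $i$ and $j$ are \emph{symmetric} in $v$ if $\tau_{ij}v=v$. This is an equivalence relation on $N$. A game is \emph{symmetric} if all permutations fix it, and $\Gs$ is the space of such games. For $z\in\Gs$, we write $z_s$ for the worth of a coalition of size $s$.

A \emph{statistic} is a linear function $\ell:G(N)\to\R$. We identify it with its game of coefficients, so that $\ell(v)=\langle\ell,v\rangle$. Thus $e_S$ is the statistic $v\mapsto v(S)$, and $(\pi\ell)(\pi v)=\ell(v)$. A statistic is symmetric if it lies in $\Gs$.

A \emph{value} is a map $\Phi:G(N)\to\R^n$. We use the following axioms.
\begin{enumerate}[\textbf{Axiom} 1.]
\item Efficiency (Eff): $\sum_i\Phi_i(v)=v(N)$ for all $v$.
\item Symmetry (Sym): $\Phi_i(v)=\Phi_j(v)$ whenever $i$ and $j$ are symmetric in $v$.
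\item Linearity (Lin): $\Phi$ is a linear map.
\item Continuity (Cont): $\Phi$ is a continuous map.
\item Positive homogeneity (Hom): $\Phi(tv)=t\Phi(v)$ for all $v$ and all $t>0$.
\end{enumerate}
A value is \emph{anonymous} if $\Phi_{\pi(i)}(\pi v)=\Phi_i(v)$ for all $\pi$, $i$ and $v$. Anonymity implies Sym. The values satisfying Eff, Sym and Lin are called ESL values.

\begin{proposition}[\cite{radzik}, Proposition 2]\label{prop:esl}
The ESL values are the values
\begin{equation}\label{eq:esl}
\Phi_i(v)=\sum_{S\subseteq N\setminus i}\frac{s!\,(n-s-1)!}{n!}\big\{b_{s+1}v(S\cup i)-b_sv(S)\big\},
\end{equation}
where $b_0=0$, $b_n=1$ and $b_1,\dots,b_{n-1}\in\R$. In particular, they are anonymous.
\end{proposition}

The $k$-SED value $\Phi^{k\text{-}SED}$ of \cite{cbks} has $b_s=0$ for $s<k$ and $b_s=1$ for $s\ge k$. The case $k=1$ is the Shapley value $\Phi^{Sh}$~\cite{shapley}, and the case $k=n$ is the Equal Division rule $\Phi^{ED}$.

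We use Farkas' lemma in the following form. If $\ell,\ell_1,\dots,\ell_m$ are linear functions on a finite-dimensional real space and $\ell\ge0$ wherever all $\ell_r\ge0$, then $\ell$ is a non-negative combination of the $\ell_r$. We also use the Fourier transform of tempered distributions, with two standard facts \cite[Theorems 2.3.3 and 2.3.4, Section 7.1]{hormander}.
\begin{enumerate}[(F1)]
\item A distribution with compact support has a finite order $r$. It annihilates every smooth function whose derivatives of order at most $r$ vanish on that support.
\item A tempered distribution whose Fourier transform is supported in $\{0\}$ is a polynomial.
\end{enumerate}

\section{Monotonicity schemes}\label{sec:3}

\begin{definition}
A \emph{scheme} is a family $\cL=(L_i)_{i\in N}$ of finite sets of statistics such that $\pi L_i=L_{\pi(i)}$ for all $\pi$ and $i$. It is \emph{regular} if there is a game $u$ with $\ell(u)>0$ for all $\ell\in\bigcup_iL_i$.
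\end{definition}

\noindent\textbf{Axiom} 6. $\cL$-Monotonicity ($\cL$-Mon): for all $v$, $w$ and $i$, if $\ell(v)\ge\ell(w)$ for every $\ell\in L_i$, then $\Phi_i(v)\ge\Phi_i(w)$.
\medskip

Young's strong monotonicity arises when $L_i$ lists the marginal contributions of $i$. Adding $v(N)$ to each list gives the weak monotonicity of \cite{brink2013,casajus14}. Listing the worths $v(S)$ with $i\in S$ gives the coalitional monotonicity of \cite{brink2007}. These schemes are regular, as the game $u(S)=s$ shows. In general, regularity says that the hypothesis of the axiom can hold strictly for all players at once.

For $z\in\Gs$ we have $(\pi\ell)(z)=\ell(z)$. Hence the cone
\[
Z=\{z\in\Gs:\ \ell(z)\ge0\text{ for all }\ell\in L_i\}
\]
does not depend on $i$.

\begin{definition}
The scheme is \emph{consistent} if $z(N)\ge0$ for all $z\in Z$. A statistic $\ell\in L_i$ is \emph{idle} if $\ell(z)>0$ for some $z\in Z$ with $z(N)=0$. Otherwise it is \emph{active}.
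\end{definition}

\begin{definition}
Let $A_i$ be the linear span of the active statistics in $L_i$. The games in $K_i=A_i^\perp$ are \emph{invisible} to $i$. A statistic is \emph{public} if it belongs to $\bigcap_{i}A_i$. Finally, put
\[
\GL=\Gs+K_1+\dots+K_n .
\]
\end{definition}

Permutations preserve idleness. Therefore $\pi A_i=A_{\pi(i)}$, $\pi K_i=K_{\pi(i)}$ and $\pi\GL=\GL$.

We first describe the linear values that satisfy the axiom. Call weights $c=(c_\ell)_{\ell\in L_1}$ \emph{admissible} if they are non-negative, if $c_{\pi\ell}=c_\ell$ whenever $\pi(1)=1$, and if
\begin{equation}\label{eq:adm}
\sum_{\ell\in L_1}c_\ell\,\ell(z)=\frac{z(N)}{n}\qquad\text{for all }z\in\Gs .
\end{equation}
This is a system of $n$ linear equations. For admissible $c$, define
\[
\Psi^c_i(v)=\sum_{\ell\in L_1}c_\ell\,\ell(\tau_{1i}v).
\]
The value $\Psi^c$ is linear and anonymous, and it satisfies $\cL$-Mon. It is also efficient, because the statistic $\sum_i\Psi^c_i-e_N$ is symmetric and vanishes on $\Gs$, and hence is zero.

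\begin{lemma}\label{lem:linear}
\begin{enumerate}[\rm(a)]
\item Some value satisfies Eff and $\cL$-Mon if and only if $\cL$ is consistent. In that case there are admissible weights that are positive on every active statistic of $L_1$.
\item Let $E\supseteq\Gs$ be a permutation-invariant subspace of $G(N)$. If $\Phi$ satisfies Eff and $\cL$-Mon, and is linear and anonymous on $E$, then $\Phi=\Psi^c$ on $E$ for some admissible $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Phi$ satisfies both axioms and $z\in Z$, then $\Phi_i(z)\ge\Phi_i(0)$ for all $i$. Summing over $i$ gives $z(N)\ge0$.

Conversely, let $\cL$ be consistent. Farkas' lemma on $\Gs$ gives a non-negative solution of \eqref{eq:adm}. Let $\ell_0\in L_1$ be active. If $z\in Z$ and $-z(N)\ge0$, then $z(N)=0$ and so $-\ell_0(z)\ge0$. By Farkas' lemma there are $t\ge0$ and $d_\ell\ge0$ with
\[
\ell_0(z)+\sum_{\ell\in L_1}d_\ell\,\ell(z)=t\,\frac{z(N)}{n}\qquad\text{for all }z\in\Gs .
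\]
Add this to \eqref{eq:adm} and divide by $1+t$. The result is a non-negative solution of \eqref{eq:adm} that is positive at $\ell_0$. Averaging over the active $\ell_0$, and then over the permutations that fix $1$, gives the required weights $c$. The value $\Psi^c$ satisfies both axioms.

(b) By $\cL$-Mon and Farkas' lemma on $E$, we have $\Phi_1=\sum_{\ell\in L_1}c_\ell\ell$ on $E$ with $c\ge0$. By anonymity, this remains true after averaging $c$ over the permutations that fix $1$. Anonymity and Eff give \eqref{eq:adm}. Finally, $\Phi_i(v)=\Phi_1(\tau_{1i}v)=\Psi^c_i(v)$ for $v\in E$.
\end{proof}

By Proposition~\ref{prop:esl} and part (b), the ESL values that satisfy $\cL$-Mon are exactly the values $\Psi^c$. The next lemma applies to non-linear values as well.

\begin{lemma}\label{lem:reduce}
Let $\Phi$ satisfy Eff and $\cL$-Mon.
\begin{enumerate}[\rm(a)]
\item $\Phi_i(v+w)=\Phi_i(v)$ for all $v\in G(N)$ and $w\in K_i$.
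\item If $\cL$ is regular, then $\Phi$ is Lipschitz continuous on $G(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding up one witness for each idle statistic, we get $z\in Z$ with $z(N)=0$ and $\ell(z)>0$ for all idle $\ell$. (If there is none, take $z=0$.) For $t\ge0$, adding $tz$ to a game lowers no payoff and leaves the sum of the payoffs unchanged. It therefore changes no payoff. Let $w\in K_i$. For large $t$ we have $\ell(w+tz)\ge0$ for all $\ell\in L_i$, and so
\[
\Phi_i(v+w)=\Phi_i(v+w+tz)\ge\Phi_i(v).
\]
Replacing $(v,w)$ by $(v+w,-w)$ gives the reverse inequality.

(b) Let $u$ be a game as in the definition of regularity. Choose $C$ with $|\ell(h)|\le C\|h\|\ell(u)$ for all games $h$ and all $\ell\in\bigcup_iL_i$. Given $v$ and $h$, put $t=C\|h\|$. By $\cL$-Mon, both $\Phi_i(v)$ and $\Phi_i(v+h)$ lie in the interval $[\Phi_i(v-tu),\Phi_i(v+tu)]$. By Eff, the lengths of these $n$ intervals add up to $2tu(N)$. Hence $|\Phi_i(v+h)-\Phi_i(v)|\le2Cu(N)\|h\|$.
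\end{proof}

\section{Characterization}\label{sec:4}

We show that linearity is forced on $\GL$ and at no game outside it.

\subsection{Public statistics}

The first lemma explains why only the statistics known to \emph{all} players matter.

\begin{lemma}\label{lem:public}
Let $i\ne j$. If $\xi\in A_i$ and $\tau_{ij}\xi=-\xi$, then $\xi$ is public.
\end{lemma}

\begin{proof}
First, $\xi=-\tau_{ij}\xi\in A_j$. Let $k\notin\{i,j\}$. We claim that
\begin{equation}\label{eq:three}
\xi=\tau_{ik}\xi+\tau_{jk}\xi .
\end{equation}
Since $\tau_{ij}\xi=-\xi$, the statistic $\xi$ is a linear combination of the statistics $e_{R\cup i}-e_{R\cup j}$ with $R\subseteq N\setminus\{i,j\}$. It suffices to check \eqref{eq:three} for each of these. If $k\notin R$, the right side is
\[
(e_{R\cup k}-e_{R\cup j})+(e_{R\cup i}-e_{R\cup k}).
\]
If $k\in R$, put $T=(R\setminus k)\cup\{i,j\}$. The right side is then $(e_{R\cup i}-e_T)+(e_T-e_{R\cup j})$. This proves the claim. Since $\xi\in A_i\cap A_j$, both terms on the right of \eqref{eq:three} lie in $A_k$. Thus $\xi\in A_k$.
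\end{proof}

\begin{lemma}\label{lem:clone}
Let $v\in\GL$ and $i\ne j$.
\begin{enumerate}[\rm(a)]
\item There is $w\in K_i$ such that $i$ and $j$ are symmetric in $v+w$.
\item $v-\tau_{ij}v\in K_i+K_j$.
\item Every value that satisfies Eff, Sym and $\cL$-Mon is anonymous on $\GL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\tau_{ij}$ and $F=\{x\in G(N):\tau x=x\}$.

(a) We have $(K_i+F)^\perp=\{\xi\in A_i:\tau\xi=-\xi\}$. Such a $\xi$ vanishes on $\Gs$. By Lemma~\ref{lem:public} it also vanishes on every $K_k$. So it vanishes on $\GL$, which proves that $\GL\subseteq K_i+F$.

(b) With $w$ as in (a), $v-\tau v=\tau w-w$ and $\tau w\in K_j$.

(c) By Lemma~\ref{lem:reduce}(a) and Sym,
\begin{equation}\label{eq:swap}
\Phi_i(v)=\Phi_i(v+w)=\Phi_j(v+w)=\Phi_j(\tau v+\tau w)=\Phi_j(\tau_{ij}v).
\end{equation}
For distinct $i,j,k$, three applications of \eqref{eq:swap} give $\Phi_i(v)=\Phi_i(\tau_{ik}\tau_{jk}\tau_{ij}v)=\Phi_i(\tau_{jk}v)$. Hence, on $\GL$, the function $\Phi_i$ is invariant under the permutations that fix $i$. Any $\pi$ with $\pi(i)=j$ equals $\tau_{ij}\sigma$ for some $\sigma$ that fixes $i$, so \eqref{eq:swap} completes the proof.
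\end{proof}

\subsection{A rigidity property}

Call a continuous function $f$ on a Euclidean space \emph{moderate} if $|f(v)|\le C(1+\|v\|)$ for some $C$, and if, for every fixed $h$,
\[
f(v+h)-f(v)=o(\|v\|)\qquad\text{as }\|v\|\to\infty .
\]
Lipschitz functions are moderate. So are continuous, positively homogeneous functions. Indeed, for these the difference equals $\|v\|\{f((v+h)/\|v\|)-f(v/\|v\|)\}$, and $f$ is bounded and uniformly continuous on the ball of radius $2$.

\begin{proposition}\label{prop:rigid}
Let $f_1,\dots,f_n:\GL\to\R$ be moderate functions such that
\begin{enumerate}[\rm(i)]
\item $f_i(v+w)=f_i(v)$ for all $v\in\GL$ and $w\in K_i$;
\item $f_j(v)=f_i(\tau_{ij}v)$ for all $v\in\GL$ and $i,j\in N$;
\item $f_1+\dots+f_n$ is linear.
\end{enumerate}
Then every $f_i$ is affine.
\end{proposition}

\begin{proof}
Fourier transforms, convolutions and orthogonal complements are taken in the Euclidean space $\GL$. Each $f_i$ is a tempered distribution. By (i), $\langle\eta,w\rangle\widehat{f_i}(\eta)=0$ for every $w\in K_i$, so $\widehat{f_i}$ is supported in $K_i^\perp$. Let $X$ be the union of the supports of $\widehat{f_1},\dots,\widehat{f_n}$. We show that $X\subseteq\{0\}$. Suppose not.

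\emph{Step 1: localization.} For $\eta\in\GL$ put $P(\eta)=\{i:\eta\in K_i^\perp\}$. Choose $\xi\in X\setminus\{0\}$ with $|P(\xi)|$ as small as possible. Put $P=P(\xi)$, which is non-empty, and $K_P=\sum_{i\in P}K_i$. For $i,j\in P$, Lemma~\ref{lem:clone}(b) gives $\langle\xi,v-\tau_{ij}v\rangle=0$ for all $v\in\GL$. Hence $\tau_{ij}\xi=\xi$.

Choose $h\in\GL$ such that the function $\mu(\eta)=\exp(\sqrt{-1}\langle\eta,h\rangle)-1$ is non-zero at $\xi$. Take an open ball $O$ centred at $\xi$ on which $\mu$ has no zero, and which misses $K_j^\perp$ for all $j\notin P$. Then $0\notin O$. Every $\eta\in X\cap O$ has $P(\eta)\subseteq P$, and so $P(\eta)=P$ by minimality. Therefore
\begin{equation}\label{eq:supp}
X\cap O\subseteq K_P^\perp .
\end{equation}
Let $\chi$ be a smooth function of $\|\eta-\xi\|$ that has compact support in $O$ and equals $1$ near $\xi$. Let $\rho$ and $\rho'$ be the Schwartz functions with Fourier transforms $\chi$ and $\chi/\mu$. Put $g_i=\rho*f_i$. This is a smooth complex-valued function with $\widehat{g_i}=\chi\widehat{f_i}$.

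\emph{Step 2: $g_i(v)=o(\|v\|)$.} The Fourier transform of $f_i(\cdot+h)-f_i$ is $\mu\widehat{f_i}$. Hence
\[
g_i(v)=\int\rho'(y)\,\{f_i(v-y+h)-f_i(v-y)\}\,dy .
\]
Divide the expression in braces by $1+\|v\|$. The quotient is bounded by a constant times $1+\|y\|$, uniformly in $v$. For each $y$ it tends to $0$ as $\|v\|\to\infty$. The claim follows by dominated convergence.

\emph{Step 3: $g_i$ is invariant under $K_P$.} By \eqref{eq:supp}, the support of $\widehat{g_i}$ is a compact subset of $K_P^\perp$. Let $r$ be the order of $\widehat{g_i}$ and let $w\in K_P$. By (F1), $\langle\eta,w\rangle^{r+1}\widehat{g_i}=0$. Thus the derivative of $g_i$ of order $r+1$ in the direction $w$ vanishes, and $t\mapsto g_i(v+tw)$ is a polynomial for each $v$. By Step 2 this polynomial is constant.

\emph{Step 4: all $g_i$ vanish.} Let $i,j\in P$. The orthogonal map $\tau_{ij}$ fixes $\xi$, so it preserves $\chi$ and $\rho$. By (ii), Lemma~\ref{lem:clone}(b) and Step 3,
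\[
g_j(v)=g_i(\tau_{ij}v)=g_i(v).
\]
For $j\notin P$ we have $g_j=0$, because $O$ misses $K_j^\perp$. By (iii), $\sum_i\widehat{f_i}$ is supported in $\{0\}$, so $\sum_ig_i=0$. It follows that every $g_i$ is zero. Then every $\widehat{f_i}$ vanishes near $\xi$, which contradicts $\xi\in X$.

Thus $X\subseteq\{0\}$, and each $f_i$ is a polynomial by (F2). If its degree were $d\ge2$, then $f_i(\cdot+h)-f_i$ would have degree $d-1\ge1$ for some $h$, and would not be $o(\|v\|)$.
\end{proof}

\subsection{The linearity criterion}

\begin{theorem}\label{thm:1}
Let $\cL$ be a consistent scheme.
\begin{enumerate}[\rm(a)]
\item Let $\Phi$ satisfy Eff, Sym and $\cL$-Mon. Suppose that $\cL$ is regular, or that $\Phi$ satisfies Cont and Hom. Then $\Phi=\Psi^c$ on $\GL$ for some admissible $c$.
\item For every game $v^*\notin\GL$ there is a value $\Phi$ that satisfies Eff, Sym, $\cL$-Mon, Cont and Hom, and has $\Phi(-v^*)\ne-\Phi(v^*)$.
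\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $f_i$ be the restriction of $\Phi_i$ to $\GL$. It is moderate under either hypothesis; in the regular case this follows from Lemma~\ref{lem:reduce}(b). Conditions (i), (ii) and (iii) of Proposition~\ref{prop:rigid} hold by Lemma~\ref{lem:reduce}(a), Lemma~\ref{lem:clone}(c) and Eff. So $\Phi$ is affine on $\GL$. Eff and Sym give $\Phi(0)=0$. Thus $\Phi$ is linear and anonymous on $\GL$, and Lemma~\ref{lem:linear}(b) applies.

(b) Let $p$ be the orthogonal projection of $G(N)$ onto $\GL^\perp$. It commutes with permutations. Put $x=pv^*$. This game is non-zero and orthogonal to $\Gs$, so it is not symmetric. Let $I\ne N$ be one of the equivalence classes of players who are symmetric in $x$. Define $a_i=1-|I|/n$ for $i\in I$ and $a_i=-|I|/n$ for $i\notin I$. Then $a\ne0$, $\sum_ia_i=0$ and $|a_i|\le1$. Put
\[
\theta=\max\Big\{\frac{\|x+\tau_{ij}x\|}{2\|x\|}:\ \tau_{ij}x\ne x\Big\}<1,
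\qquad
\kappa(v)=\max\big\{0,\ \langle pv,x\rangle-\theta\|x\|\,\|pv\|\big\}.
\]
Take $c$ as in Lemma~\ref{lem:linear}(a), and for $\varepsilon>0$ define
\[
\Phi(v)=\Psi^c(v)+\varepsilon\,\kappa(v)\,a .
\]
Eff, Cont and Hom are immediate. Moreover, $\Phi(v^*)+\Phi(-v^*)=\varepsilon(1-\theta)\|x\|^2a\ne0$.

To check Sym, let $\tau_{ij}v=v$. If $\tau_{ij}x=x$, then $a_i=a_j$. Otherwise, since $\tau_{ij}$ fixes $pv$,
\[
\langle pv,x\rangle=\tfrac12\langle pv,x+\tau_{ij}x\rangle\le\theta\|x\|\,\|pv\|,
\]
and so $\kappa(v)=0$. In both cases $\Phi_i(v)=\Phi_j(v)$.

It remains to check $\cL$-Mon. The sum of $|\ell(h)|$ over the active $\ell\in L_i$ defines a norm on $G(N)/K_i$, and $p$ vanishes on $K_i$. Also, $\Psi^c_i$ gives positive weight to every active statistic of $L_i$. Hence there is $C>0$ such that, for all $i$,
\[
\|ph\|\le C\,\Psi^c_i(h)\qquad\text{whenever }\ell(h)\ge0\text{ for all }\ell\in L_i .
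\]
Since $|\kappa(v+h)-\kappa(v)|\le2\|x\|\,\|ph\|$, every such $h$ satisfies
\[
\Phi_i(v+h)-\Phi_i(v)\ge(1-2\varepsilon C\|x\|)\,\Psi^c_i(h).
\]
The right side is non-negative if $\varepsilon\le1/(2C\|x\|)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:2}
Let $\cL$ be a consistent and regular scheme. Then conditions {\rm(1)--(5)} are equivalent.
\begin{enumerate}[\rm(1)]
\item Eff, Sym and $\cL$-Mon imply Lin.
\item The values that satisfy Eff, Sym and $\cL$-Mon are exactly the values $\Psi^c$ with $c$ admissible.
\item Every public statistic is symmetric.
\item $G(N)=\Gs+K_1+\dots+K_n$.
\item In every game, any player $i$ can be made symmetric to any other player $j$ by adding a game that is invisible to $i$.
\end{enumerate}
For a consistent scheme that is not regular, the equivalence holds if Cont and Hom are added to Eff, Sym and $\cL$-Mon in {\rm(1)} and {\rm(2)}.
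\end{theorem}

\begin{proof}
Theorem~\ref{thm:1}(a) gives (4)$\Rightarrow$(2). Clearly (2)$\Rightarrow$(1), and Theorem~\ref{thm:1}(b) gives (1)$\Rightarrow$(4). Lemma~\ref{lem:clone}(a) gives (4)$\Rightarrow$(5).

Assume (5), and let $\xi$ be public. The statistic $\xi-\tau_{ij}\xi$ is public, so it vanishes on $K_i$. It also vanishes on the games in which $i$ and $j$ are symmetric. By (5) it is zero. This holds for all $i\neq j$, which proves (3).

Assume (3). An element of $\GL^\perp$ is a public statistic that is orthogonal to $\Gs$. By (3) it also lies in $\Gs$, so it is zero. This proves (4).
\end{proof}

\begin{remark}
Consistency, regularity and idleness are questions about finite systems of linear inequalities, and (4) is a rank condition. When (4) fails, the values that satisfy Eff, Sym and $\cL$-Mon form an infinite-dimensional set. Indeed, the verification of these three axioms in Theorem~\ref{thm:1}(b) is unchanged if $\kappa$ is replaced by $\min\{\kappa,t\}$, for any $t>0$.
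\end{remark}

\subsection{Strategic equivalence}

A \emph{null player notion} is a family $\mathcal K=(K_i)_{i\in N}$ of linear subspaces of $G(N)$ with $\pi K_i=K_{\pi(i)}$. We read $K_i$ as the set of games in which $i$ is deemed unproductive. Null players, the nullifying players of \cite{brink2007} and the $k$-nullifying null players of \cite{cbks} are examples. Each notion has its own version of the axiom of Chun~\cite{chun}.

\medskip
\noindent\textbf{Axiom} 7. $\mathcal K$-Strategic equivalence ($\mathcal K$-SE): $\Phi_i(v+w)=\Phi_i(v)$ for all $i$, $v$ and $w\in K_i$.
\medskip

Together with Eff, this axiom forces $z(N)=0$ for all $z\in\Gs\cap K_1$.

\begin{theorem}\label{thm:3}
Let $\mathcal K$ be a null player notion with $z(N)=0$ for all $z\in\Gs\cap K_1$. Then Eff, Sym, Cont, Hom and $\mathcal K$-SE imply Lin if and only if $G(N)=\Gs+K_1+\dots+K_n$. In that case these axioms characterize the ESL values for which each $\Phi_i$ vanishes on $K_i$.
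\end{theorem}

\begin{proof}
Take a finite spanning set $L_1$ of $K_1^\perp$ that is closed under negation and under the permutations fixing $1$. Put $L_i=\tau_{1i}L_1$. For this scheme, $\cL$-Mon is the same as $\mathcal K$-SE, and $Z=\Gs\cap K_1$. Hence the scheme is consistent, all its statistics are active, and $K_i$ is the space of games invisible to $i$. The first claim now follows from Theorem~\ref{thm:2}. For a linear value, $\mathcal K$-SE says exactly that $\Phi_i$ vanishes on $K_i$.
\end{proof}

\subsubsection*{The role of the assumptions in Theorems~\ref{thm:2} and~\ref{thm:3}}

\noindent\textbf{Dropping regularity, Cont or Hom.} Let $n\ge3$, and let $K_i$ consist of the games $w$ in which $i$ is a null player and $w(N)=0$. Then $\mathcal K$-SE is the null player neutrality of \cite{gms}. The space $\Gs+\sum_iK_i$ contains $u_N$, $\sum_ju_{\{j\}}$, all games $u_{\{j\}}-u_{\{k\}}$, and all games $u_S-u_{\{j\}}$ with $j\in S\ne N$. So it equals $G(N)$. Nevertheless, for any function $\lambda:\R\to\R$ the value
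\[
\Phi(v)=\Phi^{ED}(v)+\lambda(v(N))\,\big(\Phi^{Sh}(v)-\Phi^{ED}(v)\big)
\]
satisfies Eff, Sym and $\mathcal K$-SE. With $\lambda(t)=t$ it satisfies Cont, and with $\lambda(t)=\operatorname{sign}(t)$ it satisfies Hom. Neither value is linear.

\smallskip
\noindent\textbf{Keeping the idle statistics.} Let every $L_i$ consist of $v(N)$ and all the individual worths $v(\{j\})$. The individual worths appear on every list and are not symmetric. However, they are idle. By Lemma~\ref{lem:reduce}(a), only $\Phi^{ED}$ satisfies Eff, Sym and $\cL$-Mon.

\smallskip
\noindent\textbf{Replacing the criterion by uniqueness among linear values.} Let $n\ge4$. Let $L_i$ consist of the statistics $\Phi^{Sh}_i\pm\xi$, where $\xi=e_{\{a,b\}}-e_{\{b,c\}}+e_{\{c,d\}}-e_{\{d,a\}}$ for distinct players $a,b,c,d$. Each listed statistic equals $z(N)/n$ on $\Gs$. Thus the scheme is consistent and regular, and nothing is idle. Both $\tau_{ac}$ and $\tau_{bd}$ reverse the sign of $\xi$, so the average of $\xi$ over the permutations fixing $1$ is zero. Hence every $\Psi^c$ equals $\Phi^{Sh}$. But $\xi$ is public and not symmetric, so there are also non-linear values that satisfy Eff, Sym and $\cL$-Mon.

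\section{Comparison with existing characterizations}\label{sec:5}

We evaluate the criterion for two families of schemes. The first weakens Young's axiom by conditions on the society as a whole. Put $D_s=\sum_{|S|=s}\Delta_S$. The statistics $D_1,\dots,D_n$ form a basis of the symmetric statistics.

\begin{corollary}\label{cor:young}
Let $\Gamma$ be a finite set of symmetric statistics. Let $L_i$ consist of $\Gamma$ and the marginal contributions of $i$, and suppose that this scheme is regular. Then Eff, Sym and $\cL$-Mon imply Lin if and only if
\[
D_{n-1}\notin H:=\operatorname{span}(\Gamma\cup\{D_n\}).
\]
\end{corollary}

\begin{proof}
If $z\in Z$, then $0\le z_1\le\dots\le z_n$. So the scheme is consistent and nothing is idle. Since $m_i^v(S)=\sum_{T\subseteq S}\Delta_{T\cup i}(v)$, we have $A_i=\operatorname{span}\{\Delta_S:i\in S\}+H$.

If $D_{n-1}\in H$, then $A_i$ contains $\Delta_{N\setminus i}=D_{n-1}-\sum_{j\ne i}\Delta_{N\setminus j}$. Thus every $\Delta_{N\setminus j}$ is public, and these statistics are not symmetric.

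Now suppose that $D_{n-1}\notin H$, and let $\xi=\sum_Sx_S\Delta_S$ be public. For each $i$ there is $\gamma^i=\sum_s\gamma^i_sD_s\in H$ such that $x_S=\gamma^i_s$ for all non-empty $S\subseteq N\setminus i$. For $1\le s\le n-2$, some coalition of size $s$ avoids both $i$ and $j$, so $\gamma^i_s=\gamma^j_s$. It follows that $(\gamma^i_{n-1}-\gamma^j_{n-1})D_{n-1}\in H$, and so $\gamma^i_{n-1}=\gamma^j_{n-1}$. Hence $x_S$ depends only on $s$, and $\xi$ is symmetric. Theorem~\ref{thm:2} completes the proof.
\end{proof}

Three cases illustrate the corollary. All are regular, by the game $u(S)=s^2$.
\begin{enumerate}[(a)]
\item For $\Gamma=\emptyset$, linearity holds for all $n$. This gives Young's theorem~\cite{young}.
\item For $\Gamma=\{v(N)\}$, the space $H$ is spanned by $\sum_sD_s$ and $D_n$. Linearity holds exactly when $n\ge3$. This gives the theorem of \cite{casajus14} together with its exception.
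\item Let $\Gamma$ consist of $v(N)$ and the surplus $v(N)-\sum_jv(\{j\})$. This is an axiom of the kind studied in \cite{yokote17}. Now $H$ is spanned by $D_1$, $\sum_sD_s$ and $D_n$. Linearity holds exactly when $n\ge4$.
\end{enumerate}
To identify the values, give weight $y/n$ to $v(N)$ and $y'/n$ to the surplus. Equation \eqref{eq:adm} forces total weight $(1-y-y')/n$ on the marginal contributions to coalitions of each size $s\ge1$, and weight $(1-y-y')/n+y'$ on $v(\{i\})$. So the values $\Psi^c$ are the convex combinations
\[
(1-y-y')\Phi^{Sh}+y\,\Phi^{ED}+y'\Phi^{CIS},\qquad
\Phi^{CIS}_i(v)=v(\{i\})+\tfrac1n\Big(v(N)-\sum_jv(\{j\})\Big),
\]
with $y=y'=0$ in (a) and $y'=0$ in (b).

The second family lets the measure of a contribution vary with the size of the coalition, as in \cite{cbks}. It also allows several measures for each size.

\begin{corollary}\label{cor:size}
Let $\cL$ be a consistent and regular scheme in which every statistic in $L_i$ has the form $av(S\cup i)+bv(S)$, with $S\subseteq N\setminus i$ and $a,b\in\R$. Then Eff, Sym and $\cL$-Mon fail to imply Lin if and only if, for some $t\in\{1,\dots,n-1\}$, the space $A_1$ contains $e_T$ for every coalition $T$ of size $t$.
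\end{corollary}

\begin{proof}
If such a $t$ exists, these statistics $e_T$ are public and not symmetric. Conversely, let $\xi$ be public with $\tau_{ij}\xi\ne\xi$. Then
\[
\xi-\tau_{ij}\xi=\sum_{R\subseteq N\setminus\{i,j\}}x_R(e_{R\cup i}-e_{R\cup j})\in A_i,
\]
and $x_R\ne0$ for some $R$. The space $A_i$ is the direct sum of its intersections with the spaces $\operatorname{span}\{e_S,e_{S\cup i}\}$, $S\subseteq N\setminus i$. The components of $\xi-\tau_{ij}\xi$ at $S=R$ and at $S=R\cup j$ show that $e_{R\cup i}$ and $e_{R\cup j}$ lie in $A_i$. Applying the permutations that fix $i$, we find that $A_i$ contains every $e_T$ with $|T|=|R|+1$. The same then holds for $A_1$. Now apply Theorem~\ref{thm:2}.
\end{proof}

For example, let $L_i$ consist of the statistics $v(S\cup i)-\beta_sv(S)$, $S\subseteq N\setminus i$, where $\beta_s\ge0$. This scheme is consistent, and it is regular by any symmetric game whose positive worths grow fast enough. No $e_T$ with $\emptyset\ne T\subseteq N\setminus i$ lies in $A_i$, so linearity holds. Equation \eqref{eq:adm} is triangular. Its only solution gives the value \eqref{eq:esl} with $b_s=\beta_s\beta_{s+1}\cdots\beta_{n-1}$ for $1\le s<n$. The choice $\beta_s=0$ gives the characterization of $\Phi^{ED}$ in \cite{brink2007}, and a constant $\beta_s\in[0,1]$ gives a discounted Shapley value~\cite{brinkfunaki}. The choice $\beta_s=0$ for $s<k$ and $\beta_s=1$ for $s\ge k$ gives $\Phi^{k\text{-}SED}$. The axiom is then the $k$-partial monotonicity of \cite{cbks}, read with both of its conditions imposed and with the coalition sizes that define the $k$-nullifying null player.

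Finally, it is shown in \cite{gms} that, for $n\ge3$, Eff, Sym, Lin and null player neutrality characterize the affine combinations of $\Phi^{Sh}$ and $\Phi^{ED}$. By Theorem~\ref{thm:3} and the first example after it, Lin can be weakened there to Cont and Hom, but not to either of them alone.

\section{The $\alpha$-SED values and other convex families}\label{sec:6}

\begin{corollary}\label{cor:agg}
Let $n\ge3$. Let $\cL$ be a consistent and regular scheme in which every statistic in $L_i$ is invariant under the permutations that fix $i$. Then the values that satisfy Eff, Sym and $\cL$-Mon are exactly the values $\Psi^c$.
\end{corollary}

\begin{proof}
Every transposition fixes some player $i$, and hence fixes every element of $A_i$. So every public statistic is symmetric, and Theorem~\ref{thm:2} applies.
\end{proof}

Given ESL values $\Phi^1,\dots,\Phi^m$, take $L_i=\{\Phi^1_i,\dots,\Phi^m_i\}$. Each of these statistics equals $z(N)/n$ on $\Gs$. So the scheme is consistent and regular, and \eqref{eq:adm} says that the weights add up to one. Thus, for $n\ge3$, the convex hull of any finite set of ESL values is characterized by Eff, Sym and one monotonicity axiom. This is one precise form of the conjecture of \cite{yokote17} recalled in \cite{cbks}. This special case is close to the characterization of weighted means by Acz\'el and Wagner~\cite{aczel}.

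The $\alpha$-SED values of \cite{cbks} are the mixtures $\sum_{k=1}^n\alpha_k\Phi^{k\text{-}SED}$, where $\alpha$ is a probability vector. They admit an axiom that mentions no particular value. For $1\le s\le n$, let $\bar v_{i,s}$ be the average worth of the coalitions of size $s$ that contain $i$. For $1\le s\le n-1$, let $\bar m^v_{i,s}$ be the average of $m_i^v(S)$ over the coalitions $S\subseteq N\setminus i$ of size $s$.

\medskip
\noindent\textbf{Axiom} 8. Average monotonicity (AMon): if $\bar v_{i,s}\ge\bar w_{i,s}$ and $\bar m^v_{i,s}\ge\bar m^w_{i,s}$ for all $s$, then $\Phi_i(v)\ge\Phi_i(w)$.

\begin{proposition}
Let $n\ge3$. A value satisfies Eff, Sym and AMon if and only if it is an $\alpha$-SED value.
\end{proposition}

\begin{proof}
The scheme is consistent because it lists $v(N)$, and it is regular by the game $u(S)=s$. By Corollary~\ref{cor:agg}, the values in question are
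\[
\Phi_i(v)=\frac1n\Big(\sum_{s=1}^n\alpha_s\bar v_{i,s}+\sum_{s=1}^{n-1}q_s\bar m^v_{i,s}\Big),
\]
where $\alpha,q\ge0$ and $\sum_s\alpha_sz_s+\sum_sq_s(z_{s+1}-z_s)=z_n$ for all $z\in\Gs$. Comparing coefficients, this identity says that $q_s=\alpha_1+\dots+\alpha_s$ for all $s<n$ and that $\sum_s\alpha_s=1$. By \eqref{eq:esl},
\[
\Phi^{k\text{-}SED}_i(v)=\frac1n\Big(\bar v_{i,k}+\sum_{s=k}^{n-1}\bar m^v_{i,s}\Big).
\]
Hence the values above are exactly the mixtures $\sum_k\alpha_k\Phi^{k\text{-}SED}$.
\end{proof}

\section{Conclusion}\label{sec:7}

For consistent and regular schemes, the only obstacle to deriving linearity from efficiency, symmetry and monotonicity is a public statistic that tells players apart. If there is none, the axioms characterize a family of linear values described by non-negative weights and $n$ equations. If there is one, it supports non-linear transfers, and linearity is forced exactly on $\GL$. For continuous and positively homogeneous values, the same criterion holds for all consistent schemes.

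Two questions remain open. The proof of Proposition~\ref{prop:rigid} uses a whole linear space of games, so it does not cover restricted domains such as the superadditive games. We also have no criterion for non-regular schemes when Cont or Hom is dropped.

\begin{thebibliography}{99}

\bibitem{aczel}
Acz\'el, J. and Wagner, C. (1980) A characterization of weighted arithmetic means, SIAM Journal on Algebraic and Discrete Methods, 1, 259--260.

\bibitem{borwein}
Borwein, J. M. and Wolkowicz, H. (1981) Facial reduction for a cone-convex programming problem, Journal of the Australian Mathematical Society, Series A, 30, 369--380.

\bibitem{casajus14}
Casajus, A. and Huettner, F. (2014) Weakly monotonic solutions for cooperative games, Journal of Economic Theory, 154, 162--172.

\bibitem{cbks}
Choudhury, D., Borkotokey, S., Kumar, R. and Sarangi, S. (2022) Consolidating marginalism and egalitarianism: a new value for transferable utility games, arXiv preprint.

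\bibitem{chun}
Chun, Y. (1989) A new axiomatization of the Shapley value, Games and Economic Behavior, 1, 119--130.

\bibitem{gms}
Gon\c{c}alves-Dosantos, J. C., Mart\'inez, R. and S\'anchez-Soriano, J. (2026) Null player neutrality in TU-games: egalitarian and Shapley solutions, arXiv:2605.20113.

\bibitem{hormander}
H\"ormander, L. (1990) The Analysis of Linear Partial Differential Operators I, 2nd edition, Springer, Berlin.

\bibitem{joosten}
Joosten, R. (1996) Dynamics, equilibria and values, Dissertation, Maastricht University.

\bibitem{kleinberg}
Kleinberg, N. L. and Weiss, J. H. (1985) Algebraic structure of games, Mathematical Social Sciences, 9, 35--44.

\bibitem{pinkus}
Pinkus, A. (2015) Ridge Functions, Cambridge University Press.

\bibitem{pinter}
Pint\'er, M. (2015) Young's axiomatization of the Shapley value: a new proof, Annals of Operations Research, 235, 665--673.

\bibitem{radzik}
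Radzik, T. and Driessen, T. (2016) Modeling values for TU-games using generalized versions of consistency, standardness and the null player property, Mathematical Methods of Operations Research, 83, 179--205.

\bibitem{shapley}
Shapley, L. S. (1953) A value for $n$-person games, in Kuhn, H. W. and Tucker, A. W. (eds.), Contributions to the Theory of Games II, Princeton University Press, 307--317.

\bibitem{brink2007}
van den Brink, R. (2007) Null or nullifying players: the difference between the Shapley value and equal division solutions, Journal of Economic Theory, 136, 767--775.

\bibitem{brinkfunaki}
van den Brink, R. and Funaki, Y. (2015) Implementation and axiomatization of discounted Shapley values, Social Choice and Welfare, 45, 329--344.

\bibitem{brink2013}
van den Brink, R., Funaki, Y. and Ju, Y. (2013) Reconciling marginalism with egalitarianism: consistency, monotonicity, and implementation of egalitarian Shapley values, Social Choice and Welfare, 40, 693--714.

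\bibitem{yokote17}
Yokote, K. and Funaki, Y. (2017) Monotonicity implies linearity: characterizations of convex combinations of solutions to cooperative games, Social Choice and Welfare, 49, 171--203.

\bibitem{young}
Young, H. P. (1985) Monotonic solutions of cooperative games, International Journal of Game Theory, 14, 65--72.

\end{thebibliography}
\end{document}
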